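# Predictive Inference for Missing Outcomes from the Order of the Propensity Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction sets for multiple outcomes missing at random when the propensity score is unknown and we know only a partial order of the features along which it increases. Existing finite-sample guarantees require the values of the propensity score, bounds on them, or groups within which it is constant. We show that the order alone suffices. Our procedure, *chain-CP*, swaps each missing unit with the nearest observed unit below it in a chain of the order. It estimates no propensity score and has finite-sample coverage at least $1-\alpha$, with no assumption on the outcomes and no overlap condition. The guarantee can be made conditional on the test bins of any discretization. We also determine the cost of knowing only the order. For $N$ units, under overlap and regularity conditions used only to measure efficiency, the minimax excess length per missing outcome is of order $w/N$, where $w$ is the width of the partial order. This gives the rate $1/N$ for a known index with an unknown monotone link, and $N^{-1/d}$ for $d$ monotone features. Finally, we bound the loss of coverage when the order is estimated or wrong.

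## 1 Introduction

Suppose that features are recorded for $N$ individuals, some of whose outcomes are missing at random. We would like prediction sets that cover, on average, a fraction $1-\alpha$ of the missing outcomes. Weighted conformal prediction (Tibshirani et al., 2019) solves this problem marginally. The pro-CP procedure of Lee, Dobriban and Tchetgen Tchetgen (2024) gives a guarantee conditional on bins of the propensity score. Two difficulties remain:

1. Both methods need the numerical values of the propensity score, which are rarely known outside designed studies.
2. When an estimate is substituted, the guaranteed coverage falls by an amount that depends on its unobserved error.

Some knowledge is necessary, since informative finite-sample inference is impossible under an unrestricted unknown shift (Qiu et al., 2022; Yang et al., 2022). However, pro-CP uses the propensity score only to place similar individuals together. This suggests a question: *is it enough to know who is more likely to be observed than whom?* For example, we may believe that attendance at a follow-up visit decreases with travel time and with frailty, while knowing nothing about the form of either effect.

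The obvious approaches give only approximate answers. Bins formed from ranks contain unknown variation in the propensity score, and so have an unknown bias. Isotonic estimates of the weights have worst-case $L_1$ error of order $N^{-1/3}$ even in one dimension, and this error enters the coverage bound of Lei and Candès (2021).

We use the sign of the variation instead of its size. Moving an observation from a unit of lower propensity to a unit of higher propensity can only make the missingness pattern more likely. We arrange such moves into a bijection, which takes the place of exchangeability in the conformal argument.

### 1.1 Main contributions

1. **Finite-sample validity from the order alone.** We introduce chain-CP and prove that its coverage is at least $1-\alpha$ for every monotone propensity score and every outcome distribution (Theorem 1). The same theorem bounds its overcoverage. The guarantee holds conditionally on the test bins of any discretization (Corollary 1).

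2. **The width of the order determines the cost.** For every configuration of untied features, the minimax total excess length of valid prediction sets is, up to constants, the largest number of mutually incomparable units (Theorem 2). Chain-CP attains this rate.

3. **Estimated and misspecified orders.** Without monotonicity, the loss of coverage is controlled by the $L_1$ distance from the log-odds to sequences of small downward variation (Theorem 3). An estimated propensity score therefore needs to be accurate only up to a monotone transformation.

### 1.2 Problem setting

Let $(X_i,Y_i,A_i)_{i\in[N]}$ be i.i.d., with $A_i\in\{0,1\}$ and $Y_i\perp A_i\mid X_i$. We observe every $X_i$ and $A_i$, and we observe $Y_i$ when $A_i=1$. Write
$$p(x)=\mathbb P\{A=1\mid X=x\},\qquad p_i=p(X_i),\qquad I_a=\{i:A_i=a\},\qquad m=|I_0|.$$
The two-sample covariate shift model is obtained by conditioning on $m$; its pooled sample should be indexed in a uniformly random order. A score function $s:\mathcal X\times\mathcal Y\to\mathbb R$ is fixed in advance, and $S_i=s(X_i,Y_i)$.

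We are given a reflexive and transitive relation $\preceq$ on $\mathcal X$. The propensity score is **monotone** if $x\preceq x'$ implies $p(x)\le p(x')$. Two examples are the coordinatewise order on $\mathbb R^d$ and the order induced by a known real-valued index.

### 1.3 Related work

For estimated weights, Lei and Candès (2021) bound the loss of coverage by an $L_1$ error, and Lee et al. (2024) bound it through the uniform error of the log-odds. Qiu et al. (2022) and Yang et al. (2022) give asymptotic doubly robust guarantees. Park et al. (2021) and Pournaderi (2026) obtain finite-sample guarantees from interval bounds on the weights. Bhattacharyya and Barber (2024) use group counts in place of weights when the shift is constant within groups. None of these gives exact finite-sample validity from an order constraint.

The closest idea is the test of conditional independence under isotonicity of Hore et al. (2025), which swaps values within ordered pairs. In our notation, their pairs are disjoint and are chosen without looking at $A$. Our pairs overlap and must depend on $A$, since every missing unit needs an observed partner. The underlying probability comparison is the "decreasing in transposition" property of Hollander et al. (1977). Swaps of test and calibration points also appear in Barber et al. (2023).

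Gui et al. (2024) use an isotonic density ratio to reduce a worst-case risk over an uncertainty set. Liu and Qin (2022) and Xu and Otsu (2022) study asymptotic estimation of average effects by matching on an isotonic propensity estimate. Lin et al. (2023) show that nearest-neighbor match counts estimate a density ratio. Our weights are one-sided match counts, and it is their one-sidedness that yields an exact inequality.

### 1.4 Notations

We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. Lebesgue measure is $\operatorname{leb}$, and $\|Z\|_k=(\mathbb E|Z|^k)^{1/k}$ for a random variable $Z$. Features $x,x'$ are *tied* if $x\preceq x'$ and $x'\preceq x$. Throughout, $\alpha\in(0,1)$.

## 2 Main results

### 2.1 Inferential targets

A **chain** is a list of units whose features are nondecreasing for $\preceq$. We call earlier units in the list *lower*. Partition $[N]$ into $L$ chains, using only $X_{1:N}$.

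The **width** $w$ is the largest number of units with pairwise incomparable features. By Dilworth's (1950) theorem, applied after breaking ties by index, the smallest possible $L$ equals $w$. Such a partition can be computed by bipartite matching.

Let $m_c$ be the number of missing outcomes in chain $c$, and let $\mathcal F=\sigma(X_{1:N},Y_{1:N},m_1,\dots,m_L)$.

**Definition 1 (Chain-conditional coverage).** Prediction sets $(\widehat C_j)_{j\in I_0}$ have chain-conditional coverage at level $1-\alpha$ if
$$\operatorname{Cov}:=\mathbb E\bigg[\frac1m\sum_{j\in I_0}\mathbf 1\{Y_j\in\widehat C_j\}\,\bigg|\,\mathcal F\bigg]\ge1-\alpha\qquad\text{almost surely on }\{m\ge1\}.$$

All features and outcomes are fixed in this definition, but the identities of the missing units within each chain remain random. It therefore does not conflict with the impossibility of conditioning on continuous test features.

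### 2.2 Conformal prediction along chains

#### 2.2.1 The swap inequality

Fix a pattern $a\in\{0,1\}^N$. For a unit $j$, let $\operatorname{lo}(j)$ and $\operatorname{up}(j)$ be the nearest observed units strictly below and strictly above $j$ in its chain, when they exist. A missing unit is **matched** if $\operatorname{lo}(j)$ exists. Define:

- $U(a)$, the number of missing units with no observed unit below them;
- $V(a)$, the number of missing units with no observed unit above them;
- $\omega_i(a)$, the number of missing units $j$ with $\operatorname{up}(j)=i$.

For observed $i$, the weight $\omega_i(a)$ is the length of the run of missing units immediately below $i$. For missing $i$ it is zero. The weights sum to $m-V(a)$. We omit the argument when $a=A$.

For a matched unit $j$, let $a^j$ be the pattern obtained by exchanging the entries at $j$ and $\operatorname{lo}(j)$. For an unmatched unit, let $a^j=a$.

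For example, take one chain with $a=01001010$, listed from the bottom. Then $U=1$ and $(\omega_2,\omega_5,\omega_7)=(1,2,1)$. For $j=4$, the swapped pattern is $00011010$, which has $U=3$ and $(\omega_4,\omega_5,\omega_7)=(3,0,1)$.

**Lemma 1 (Run lengths can replace the unknown odds).** Suppose that $p$ is monotone. For any $\mathcal F$-measurable functions $r_i:\{0,1\}^N\to[0,1]$,
$$0\le\mathbb E\bigg[\sum_{i=1}^N\omega_i(A)\,r_i(A)-\sum_{j\text{ matched}}r_j(A^j)\,\bigg|\,\mathcal F\bigg]\le\mathbb E[U-V\mid\mathcal F].$$

Thus a sum over missing units is bounded in expectation by a weighted sum over observed units. The gap depends only on the runs at the two ends of each chain.

#### 2.2.2 Coverage control with chain-CP

**Algorithm 1 (chain-CP).**

**Input:** The observed data, the chains, the score $s$ and the level $\alpha$.

**Step 1:** Compute $S_i$ for $i\in I_1$.

**Step 2:** For each $j\in I_0$, form $A^j$, draw an independent $\xi_j\sim\mathrm{Unif}(0,1)$, and set
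$$H_j(t)=U(A^j)+\xi_j\,\omega_j(A^j)+\sum_{i\in I_1}\omega_i(A^j)\big(\mathbf 1\{S_i>t\}+\xi_j\mathbf 1\{S_i=t\}\big).$$

**Return:** $\widehat C_j=\{y:H_j(s(X_j,y))>\alpha m\}$ for $j\in I_0$.

The variable $\xi_j$ is the usual conformal randomization (Vovk et al., 2005). Taking $\xi_j=1$ gives larger, deterministic sets. A swap changes at most three weights, so given the chains, all thresholds can be found in $O(N\log N)$ time.

**Theorem 1 (Coverage of chain-CP).** Suppose that $p$ is monotone. Then, almost surely on $\{m\ge1\}$,
$$1-\alpha\ \le\ \operatorname{Cov}\ \le\ 1-\alpha+\frac{2\,\mathbb E[U\mid\mathcal F]}{m}.$$
If also $p\ge\eta>0$, then $\mathbb E[U\mid X_{1:N}]\le L(1-\eta)/\eta$.

The coverage bounds allow tied scores, a discontinuous propensity score, and regions where $p=0$. Poor overlap increases $U$, and the sets widen automatically.

If every chain lies within one bin, then the number of missing units in each bin is $\mathcal F$-measurable. The tower property gives the following.

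**Corollary 1 (Bin-conditional coverage).** Fix any partition of $\mathcal X$ into bins, and choose the chains within bins. If $p$ is monotone, chain-CP has coverage at least $1-\alpha$ conditionally on the number of missing units in every bin.

In the two-sample model, this is the same as conditioning on the bins of the test points. Pro-CP gives that guarantee at level $1-\alpha-\varepsilon$, for bins built from the true propensity values. Weighted conformal prediction within bins gives level $1-\alpha$, again using the true values. Corollary 1 needs only their order.

Lee et al. (2024) ask whether simpler bins, such as bins of equal mass, can work under additional assumptions. Under monotonicity, any bins can be used with chain-CP.

### 2.3 Optimality of chain-CP

Accurate coverage does not by itself imply short prediction sets, so we now compare lengths. Fix features $x_1,\dots,x_N$, no two of them tied, with width $w$. All expectations in this subsection are conditional on these features.

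Take $\mathcal Y=[0,1]$ and $s(x,y)=y$; the outcome may be thought of as an absolute residual. Call an arbitrary, possibly randomized, procedure **valid** if
$$\mathbb E\sum_{j\in I_0}\mathbf 1\{Y_j\in\widehat C_j\}\ge(1-\alpha)\,\mathbb E m\tag{1}$$
for every monotone $p$ and every conditional law of $Y$ given $X$. This is weaker than Definition 1.

We measure efficiency on a regular class. For $\eta\in(0,1/2)$ and $K\ge2$, let $\mathcal P$ consist of the models in which:

- $p$ is monotone, with values in $[\eta,1-\eta]$;
- each $Y_i$ has a $K$-Lipschitz density $f_i$ with values in $[1/K,K]$, and distribution function $F_i$.

No relation among the different $f_i$ is assumed. An oracle using one threshold for all missing outcomes would report $[0,q^*]$, where
$$\sum_i(1-p_i)F_i(q^*)=(1-\alpha)\sum_i(1-p_i).$$
The total excess length of a procedure is
$$R=\mathbb E\sum_{j\in I_0}\big(\operatorname{leb}(\widehat C_j)-q^*\big).$$

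**Theorem 2 (The width determines the cost of validity).** There is a constant $C=C(\alpha,\eta,K)$ such that, for every $N$, every order and every such configuration of features,
$$\frac{(1-2\eta)\min\{\alpha,1-\alpha\}^2}{14}\,w\ \le\ \inf_{\text{valid procedures}}\ \sup_{\mathcal P}\,R\ \le\ Cw.$$
Chain-CP with $w$ chains attains the upper bound, without knowing $\eta$ or $K$.

The lower bound holds at a single model, in which all outcomes have the same distribution and $[0,q^*]$ is the shortest set of coverage $1-\alpha$. The two bounds correspond to the two sides of Dilworth's theorem. On an incomparable set, selection on the outcome can be hidden at every unit. Conversely, each chain costs only a constant amount of total length.

Since $\mathbb Em$ is of order $N$, the minimax excess length per missing outcome is of order $w/N$. In particular:

- **A known index with an unknown monotone link.** Here $w=1$, and the rate is $1/N$ in any dimension. This is the order of the usual finite-sample correction in split conformal prediction.
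- **Coordinatewise monotonicity.** For fixed $d\ge2$, the width of $N$ independent uniform points in $[0,1]^d$ lies between two positive constants times $N^{1-1/d}$ with probability tending to one (Brightwell, 1992). The rate is then $N^{-1/d}$.
- **No order information.** Here $w=N$, and the excess length cannot vanish.

### 2.4 Approximately valid inference with an estimated order

Now let the chains be arbitrary lists chosen from $X_{1:N}$, with no monotonicity assumption. Put $\theta_i=\log\{p_i/(1-p_i)\}$. For $h\in\mathbb R^N$, define its downward variation by
$$\operatorname{Var}^-(h)=\sum_i(h_i-h_{i^+})_+,$$
where $i^+$ is the successor of $i$ in its list, and the sum is over units having a successor.

**Theorem 3 (Coverage under an incorrect order).** Suppose that $0<\eta\le p<1$, and let $\Lambda=\sum_{j\text{ matched}}(\theta_{\operatorname{lo}(j)}-\theta_j)_+$. Then chain-CP satisfies $\operatorname{Cov}\ge1-\alpha-\mathbb E[\Lambda\mid\mathcal F]/m$ on $\{m\ge1\}$, and
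$$\mathbb E[\Lambda\mid X_{1:N}]\le\frac1\eta\inf_{h\in\mathbb R^N}\bigg\{\sum_i|\theta_i-h_i|+\operatorname{Var}^-(h)\bigg\}.$$

Suppose that we sort the units by an estimate $\hat p$ trained on independent data. We may take $h_i=\psi(\hat p(X_i))$ for any nondecreasing $\psi$, and the second term vanishes. Only the $L_1$ error after the best monotone recalibration then matters, and this recalibration need not be computed.

Alternatively, suppose that the feature is scalar and the log-odds has bounded variation. Sort by the feature and take $h=\theta$. The expected number of miscovered outcomes then exceeds $\alpha\,\mathbb Em$ by at most a constant, for all $N$.

### 2.5 Use case: individual treatment effects

Let $A$ be a treatment indicator with $Y(1)\perp A\mid X$, and suppose that the probability of treatment is monotone. Apply chain-CP to $Y(1)$, which is missing for the untreated units. For such a unit, the set $\widehat C_j-Y_j(0)$ is computable, and it covers $Y_j(1)-Y_j(0)$ exactly when $\widehat C_j$ covers $Y_j(1)$. Theorem 1 thus gives finite-sample inference on the individual effects of the untreated in an observational study, without a fitted treatment model.

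## 3 Discussion

The order of the propensity scores is enough for finite-sample predictive inference, and its width measures what is lost by not knowing their values.

Our results are theoretical, and several questions remain. The constants in Theorem 2 do not match, and we have not determined their dependence on overlap. The lower bound concerns validity given the pooled features, so a purely marginal requirement might cost less for some feature distributions. We control the expected coverage proportion. It would be useful to know whether repeated swaps give the squared-coverage guarantee of Lee et al. (2024), or a sharp high-probability guarantee.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Condition on $\mathcal F$. By the missing at random assumption, the law $P$ of $A$ is proportional to $\prod_ip_i^{a_i}(1-p_i)^{1-a_i}$ on the patterns with the prescribed chain counts. Swaps preserve these counts.

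Among such patterns, let $\mathcal E$ be the set of pairs $(a,j)$ with $j$ matched in $a$. Let $\mathcal E'$ be the set of pairs $(b,l)$ such that $l$ is missing in $b$ and $\operatorname{up}(l)$ exists in $b$. The map
$$(a,j)\mapsto(b,l)=(a^j,\operatorname{lo}(j))$$
is a bijection from $\mathcal E$ to $\mathcal E'$. Indeed, all units strictly between $l$ and $j$ are missing in both patterns. Hence $j=\operatorname{up}(l)$ in $b$, and the inverse map exchanges $l$ with $\operatorname{up}(l)$.

For fixed $b$ and $i$, exactly $\omega_i(b)$ missing units $l$ have $\operatorname{up}(l)=i$. Therefore
$$\sum_{(a,j)\in\mathcal E}P(a^j)\,r_j(a^j)=\mathbb E\sum_i\omega_i(A)\,r_i(A).\tag{2}$$
This identity does not use monotonicity. It shows that the expectation in the lemma equals
$$\sum_{(a,j)\in\mathcal E}\big(P(a^j)-P(a)\big)\,r_j(a^j).\tag{3}$$

With $l=\operatorname{lo}(j)$, monotonicity gives $p_l(1-p_j)\le p_j(1-p_l)$, so $P(a)\le P(a^j)$. Thus (3) is nonnegative and is largest when $r\equiv1$. In that case it equals $\mathbb E[m-V]-\mathbb E[m-U]$. ∎

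### A.2 Proof of Theorem 1

Condition on $\mathcal F$, and put
$$r_i(b)=\mathbb P_\xi\bigg\{U(b)+\sum_k\omega_k(b)\big(\mathbf 1\{S_k>S_i\}+\xi\mathbf 1\{S_k=S_i\}\big)\le\alpha m\bigg\},$$
where $\xi\sim\mathrm{Unif}(0,1)$. Given $A$, a matched unit $j$ is miscovered with probability $r_j(A^j)$.

Group the units by score. Consider a group of total weight $v>0$, and let $u$ be the total weight of larger scores. Its contribution to $\sum_i\omega_i(b)r_i(b)$ is the length of
$$[u,u+v]\cap(-\infty,\alpha m-U(b)].$$
The intervals $[u,u+v]$ tile $[0,m-V(b)]$. Hence
$$\sum_i\omega_i(b)r_i(b)=\min\{(\alpha m-U(b))_+,\ m-V(b)\}.\tag{4}$$

Let $M_1$ and $M_0$ count the miscovered matched and unmatched units, respectively. Lemma 1 and (4) give $\mathbb EM_1\le\mathbb E(\alpha m-U)_+$.

For unmatched $j$ we have $H_j\ge U$, so $\widehat C_j=\mathcal Y$ whenever $U>\alpha m$. Consequently $M_0\le\min\{U,\alpha m\}$. Adding the two bounds gives $\mathbb E[M_0+M_1]\le\alpha m$, which is the lower bound on coverage.

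For the upper bound, the right side of (4) is at least $\alpha m-U(b)-V(b)$. By Lemma 1,
$$\mathbb EM_1\ge\mathbb E[\alpha m-U-V]-\mathbb E[U-V]=\alpha m-2\,\mathbb EU.$$

Finally, condition only on $X_{1:N}$. The lowest $k$ units of a chain are all missing with probability at most $(1-\eta)^k$. Summing over $k\ge1$ and over chains bounds $\mathbb E[U\mid X_{1:N}]$. ∎

### A.3 Proof of Theorem 2: lower bound

We use randomly drawn deterministic outcome laws, a device familiar from Robins and Ritov (1997) and Barber (2020).

Let $D$ index $w$ pairwise incomparable features. Let $T$ be the set of $x$ such that, for some $i\in D$, we have $x_i\preceq x$ but not $x\preceq x_i$. Consider propensity scores that equal:

- $1-\eta$ on $T$;
- an arbitrary value $\rho_i\in[\eta,1-\eta]$ at $x_i$ and at all points tied with it, for $i\in D$;
- $\eta$ elsewhere.

Each such function is monotone. Indeed, $T$ is closed upwards and contains no point tied with an $x_i$, $i\in D$. Also, every point above such an $x_i$ is either tied with it or in $T$.

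**The reference model.** Take $\rho_i=1/2$, and give every outcome the density $f(y)=3/2-y$. This model belongs to $\mathcal P$.

**An indistinguishable mixture.** Put $\gamma=1-2\eta$ and $g=(1-\gamma)f+\gamma$. Then
$$\frac1{1+\gamma}\le1-\frac\gamma3\le\frac gf\le1+\gamma\le\frac{1-\eta}\eta.$$
Independently for $i\in D$, draw $y_i$ from the density $(f+g)/2$. Let the conditional law of the outcome at $x_i$ be the point mass at $y_i$, and set
$$\rho_i=\frac{f(y_i)}{f(y_i)+g(y_i)}\in[\eta,1-\eta].$$
Leave the other units unchanged. Every realization is a missing at random model with a monotone propensity score. Hence (1) also holds under the mixture.

Under the mixture, the units are independent. For $i\in D$, the pair $(A_i,Y_i)$ has density $f/2$ on $\{A_i=1\}$ and $g/2$ on $\{A_i=0\}$. The observed data therefore have exactly the same law as in the reference model.

Given the observed data, a missing outcome has density $g_j=g$ if $j\in D$, and $g_j=f$ otherwise. So every valid procedure satisfies, in the reference model,
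$$\mathbb E\sum_{j\in I_0}\int_{\widehat C_j}g_j\ge(1-\alpha)\,\mathbb Em.\tag{5}$$

**From coverage to length.** Let $\tau=f(q^*)=3/2-q^*$ and $\Phi(h)=\int_0^1(h-\tau)_+$. Every measurable set $B\subset[0,1]$ and every density $h$ satisfy
$$\tau\operatorname{leb}(B)\ge\int_Bh-\Phi(h).$$
Moreover, $\Phi(f)=1-\alpha-\tau q^*$, and on average $w/2$ units of $D$ are missing. Summing over $j\in I_0$ and using (5) gives
$$\tau R\ge\frac w2\big(\Phi(f)-\Phi(g)\big).$$

By convexity, $\Phi(g)\le(1-\gamma)\Phi(f)+\gamma(1-\tau)_+$. Since also $\Phi(f)=(q^*)^2/2$ and $1-\tau=q^*-1/2$,
$$\Phi(f)-\Phi(g)\ge\frac\gamma2\min\{q^*,1-q^*\}^2.$$
Finally, $f\le3/2$ implies $\tau\le3/2$ and $\min\{q^*,1-q^*\}\ge\frac23\min\{\alpha,1-\alpha\}$. Thus
$$R\ge\frac2{27}\,\gamma\min\{\alpha,1-\alpha\}^2\,w,$$
which implies the claim. ∎

### A.4 Proof of Theorem 2: upper bound

Run chain-CP with $w$ chains. It is valid by Theorem 1. Fix a model in $\mathcal P$, and let $C$ denote constants depending only on $\alpha,\eta,K$. Run lengths have geometric tails, so $\|\omega_i\|_4\le C$ and $\|U\|_4\le Cw$.

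Define
$$W(t)=\sum_i\omega_i\mathbf 1\{Y_i>t\},\qquad H(t)=U+W(t),\qquad\hat q=\operatorname{leb}\{t\in[0,1]:H(t)>\alpha m\}.$$
Put $q_j=\operatorname{leb}(\widehat C_j)$. Both $H$ and $H_j$ are nonincreasing. In particular, $\widehat C_j$ equals $[0,q_j]$ up to an endpoint.

**Step 1: $\mathbb E(\hat q-q^*)^2\le Cw/N$.**

Fix $t\in[0,1]$. Write $z_i=\mathbf 1\{Y_i>t\}$ and $o_i=(1-p_i)/p_i$. Let $\phi_i=z_{\operatorname{up}(i)}$, with $\phi_i=0$ if $\operatorname{up}(i)$ does not exist. Then
$$\sum_{j\in I_0}z_j-W(t)=\sum_i(1-A_i)(z_i-\phi_i)=\sum_i\Big(1-\frac{A_i}{p_i}\Big)(z_i-\phi_i)+\sum_iA_io_i(z_i-\phi_i).$$
This is an augmented inverse weighting decomposition (Robins et al., 1994), with the nearest observed value as the prediction.

Condition on the outcomes and reveal each chain from the top down. The first sum on the right is a martingale with increments bounded by $1/\eta$. By Azuma's inequality, its $L_4$ norm is at most $C\sqrt N$.

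For the second sum, list the observed units of one chain from the top down as $i_1,\dots,i_r$. Their contribution is
$$o_{i_r}z_{i_r}-\sum_{k<r}(o_{i_{k+1}}-o_{i_k})z_{i_k}.$$
The odds $o_{i_k}$ are nondecreasing in $k$, so this is at most $1/\eta$ in absolute value. The second sum is therefore bounded by $w/\eta$.

Next, $\sum_i(1-A_i)(z_i-\alpha)$ is a sum of independent bounded variables with mean $-\Psi(t)$, where
$$\Psi(t)=\sum_i(1-p_i)\big(F_i(t)-F_i(q^*)\big).$$
Combining these facts gives
$$\|H(t)-\alpha m+\Psi(t)\|_4\le C(\sqrt N+w).$$

The function $\Psi$ has the sign of $t-q^*$, and $|\Psi(t)|\ge\eta N|t-q^*|/K$. Also, $\hat q>t$ implies $H(t)>\alpha m$, while $\hat q<t$ implies $H(t)\le\alpha m$. Markov's inequality at $t=q^*\pm\lambda$ yields
$$\mathbb P\{|\hat q-q^*|>\lambda\}\le C\bigg(\frac{\sqrt N+w}{N\lambda}\bigg)^4.$$
Integrating gives $\mathbb E(\hat q-q^*)^2\le C(\sqrt N+w)^2/N^2\le Cw/N$, since $1\le w\le N$.

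**Step 2: $\mathbb E\sum_{j\in I_0}|q_j-\hat q|\le Cw$.**

Let $j$ be matched, with $l=\operatorname{lo}(j)$ lying $k$ positions below it. The swap has the following effects:

- it removes the weight $\omega_l$;
- it gives $j$ the weight $\omega_l+k$;
- it lowers the weight of $\operatorname{up}(j)$ by $k$, if that unit exists;
- it increases $U$ by either $0$ or $k$.

Hence, except at finitely many $t$,
$$|H_j(t)-H(t)|\le\Delta_j:=2\omega_j(A^j).$$
This also holds for unmatched $j$, where $\Delta_j=0$. Set $\Delta_j=0$ for observed $j$.

If $\Delta_j\ge2r$, then at most one of the $r$ units immediately below $j$ is observed. This has probability at most $r(1-\eta)^{r-1}$, so $\|\Delta_j\|_2\le C$.

Let $J=[\alpha m-\Delta_j,\alpha m+\Delta_j]$ and $T_j=\{t\in[0,1]:H(t)\in J\}$. Then $|q_j-\hat q|\le\operatorname{leb}(T_j)$.

Condition on $A$. For each $i$ with $\omega_i\ge1$, put
$$H^{(i)}(t)=U+\omega_i+\sum_{k\ne i}\omega_k\mathbf 1\{Y_k>t\}.$$
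This function is independent of $Y_i$, and it equals $H(t)$ when $Y_i>t$. The values $H^{(i)}(Y_i)$ are the heights of $H$ just before its jumps, so they are almost surely distinct integers. At most $2\Delta_j+1$ of them lie in $J$. Therefore, with $n(t)=\#\{i:\omega_i\ge1,\ Y_i>t\}$,
$$2\Delta_j+1\ge\sum_{i:\,\omega_i\ge1}\int_0^1f_i(t)\,\mathbb P\{H^{(i)}(t)\in J\mid A\}\,dt\ge\frac1K\,\mathbb E\bigg[\int_{T_j}n(t)\,dt\,\bigg|\,A\bigg].$$

Let $\beta=\alpha\eta N/4$ and $Q=\sum_i\omega_i^2$. Consider the event $G_j=\{\alpha m-U-\Delta_j\ge\beta\}$, which is determined by $A$. On $G_j$, every $t\in T_j$ has $W(t)\ge\beta$, and so $n(t)\ge\beta^2/Q$ by Cauchy–Schwarz. Since $\|Q\|_2\le CN$,
$$\mathbb E[\operatorname{leb}(T_j)\mathbf 1_{G_j}]\le\frac K{\beta^2}\,\mathbb E[(2\Delta_j+1)Q]\le\frac CN.$$
By the Chebyshev and Markov inequalities,
$$\mathbb P(G_j^c)\le\mathbb P\{m<\eta N/2\}+\mathbb P\{U+\Delta_j>\beta\}\le Cw/N.$$
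As $\operatorname{leb}(T_j)\le1$, summing over $j$ completes this step.

**Step 3: from coverage to length.**

Given the observed data and the randomization, unit $j$ is covered with probability $F_j(q_j)$. The upper bound of Theorem 1 and the definition of $q^*$ give
$$\mathbb E\sum_{j\in I_0}\big(F_j(q_j)-F_j(q^*)\big)\le2\,\mathbb EU\le Cw.$$
Write $\delta=\hat q-q^*$. The assumptions on $f_j$ imply
$$F_j(q_j)-F_j(q^*)\ge f_j(q^*)\,\delta-K\delta^2/2-K|q_j-\hat q|.$$
By Steps 1 and 2, it follows that $\mathbb E\big[\delta\sum_j(1-A_j)f_j(q^*)\big]\le Cw$.

For any constants $c_j$ with $|c_j|\le K$, Cauchy–Schwarz and Step 1 give
$$\bigg|\mathbb E\Big[\delta\sum_j(p_j-A_j)c_j\Big]\bigg|\le K\sqrt N\,\|\delta\|_2\le Cw.\tag{6}$$
Take $c_j=f_j(q^*)$ in (6). Since $\sum_j(1-p_j)f_j(q^*)\ge\eta N/K$, we obtain $\mathbb E\delta\le Cw/N$. Taking $c_j=1$ then gives $\mathbb E[m\delta]\le Cw$. Finally,
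$$R\le\mathbb E[m\delta]+\mathbb E\sum_{j\in I_0}|q_j-\hat q|\le Cw.\qquad∎$$

### A.5 Proof of Theorem 3

Condition on $\mathcal F$, and use the notation of Sections A.1 and A.2. For a matched unit $j$ with $l=\operatorname{lo}(j)$, we have $P(a^j)=P(a)e^{\theta_j-\theta_l}$. Thus
$$P(a)\le P(a^j)+P(a)(\theta_l-\theta_j)_+.$$
Multiply by $r_j(a^j)\in[0,1]$ and sum over $\mathcal E$. Identities (2) and (4) give
$$\mathbb EM_1\le\mathbb E(\alpha m-U)_++\mathbb E\Lambda.$$
The bound on $M_0$ is unchanged, which proves the coverage inequality.

Now condition only on $X_{1:N}$, and fix $h$. Using the order within the list,
$$(\theta_l-\theta_j)_+\le|\theta_l-h_l|+|\theta_j-h_j|+\sum_{l\le i<j}(h_i-h_{i^+})_+.$$
We sum this over matched $j$ and count how often each term appears.

A unit $i$ appears as $j$ with probability at most $1-\eta$. The number of times it appears as $l$ is at most the length of the run of missing units beginning at $i^+$, whose mean is at most $(1-\eta)/\eta$. The same run bounds the number of appearances of $(h_i-h_{i^+})_+$.

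Since $(1-\eta)+(1-\eta)/\eta\le1/\eta$, we conclude that
$$\mathbb E[\Lambda\mid X_{1:N}]\le\frac1\eta\bigg\{\sum_i|\theta_i-h_i|+\operatorname{Var}^-(h)\bigg\}.$$
Taking the infimum over $h$ completes the proof. ∎
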